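# SHARP LOWER BOUNDS FOR PIECEWISE LINEAR MAXIMUM PENALIZED-LIKELIHOOD DENSITY ESTIMATORS

Claude

*Autonomous unpublished manuscript*

The piecewise linear penalized-likelihood estimator of Scott, Tapia and Thompson is studied under integrated squared error. An oracle chooses the mesh and the penalty weight, the latter bounded away from zero. The density is assumed smooth and nonlinear on some subinterval, and for each penalty one beta density is excluded. The error is shown to be at least of order $N^{-8/9}$ with first differences and $N^{-18/19}$ with second differences, and both orders are attained. The densities for which the regular rates, $N^{-4/5}$ and $N^{-8/9}$, can be beaten are identified. The discrete estimator can also beat its own infinite-dimensional limit. With second differences, its exact rate is $N^{-32/39}$ for every smooth density that is positive inside the interval and has simple zeros at the ends, whereas the limit cannot improve on $N^{-4/5}$. Lower bounds hold almost surely and upper bounds in probability.

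*Key words and phrases.* Density estimation, penalized likelihood, lower bounds, saturation, boundary layers.

## 1. Introduction

We ask how accurately a density $f$ on $(0,1)$ can be recovered from a sample $X_1,\dots,X_N$ by penalizing its $k$th derivative or its $k$th differences. Throughout, $k=1$ or $2$, and functions are extended by zero to the real line.

Roughness penalties for the likelihood are due to Good and Gaskins [6]. De Montricher, Tapia and Thompson [3] proved that, for $\alpha>0$, the criterion

$$\sum_i\log g(X_i)-\alpha J(g),\qquad J(g)=\int (g^{(k)})^2, \tag{1.1}$$

has a unique maximizer among the densities in $H_0^k=H_0^k(0,1)$. This is the *maximum penalized-likelihood estimator* (MPLE).

Scott, Tapia and Thompson [12] introduced a discrete version. Let $m\ge2$, $h=1/m$ and $x_j=jh$. Let $V_h$ consist of the continuous functions that are linear between nodes and vanish outside $(0,1)$. Write $g_j=g(x_j)$ and $\delta g_j=(g_{j+1}-g_j)/h$. The *discrete* estimator (DMPLE) is the density in $V_h$ that maximizes

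$$\sum_i\log g(X_i)-\alpha J_h(g),\qquad J_h(g)=h\sum_{j\in\mathbb Z}(\delta^kg_j)^2. \tag{1.2}$$

These are problems (2.7) and (5.4) of [12]. That paper proves convergence to the MPLE as $h\to0$ for $k=1$, and consistency of a step function variant. For $k=2$ it obtains the rate $N^{-0.773}$ by simulation.

Later work has concentrated on upper bounds. Klonias [7] and Eggermont and LaRiccia [5] treat penalties on the root density, Silverman [13] and Cox and O'Sullivan [2] the log density, and van de Geer [16] the density itself. The equivalent kernel heuristic [14] suggests variance $N^{-1}(\alpha/N)^{-1/2k}$ and squared bias $(\alpha/N)^2$, and hence the *regular rate* $N^{-4k/(4k+1)}$.

Lower bounds valid for each individual target are known for linear methods. Examples are kernel estimators (Devroye and Penrod [4]), Tikhonov regularization [9] and kernel ridge regression [8]. Rice and Rosenblatt [11] showed that boundary effects can determine the rate of a smoothing spline. The joint effect of a mesh and a penalty in regression is studied in [1] and [10]. We know of no earlier lower bounds of this kind specific to (1.1) or (1.2).

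Fix any $\alpha_0>0$ and let $\|\cdot\|$ be the $L^2$ norm. Define the oracle errors

$$R_N=\inf_{\alpha\ge\alpha_0,\ m\ge2}\|\mathrm{DMPLE}-f\|^2,\qquad R_N^c=\inf_{\alpha\ge\alpha_0}\|\mathrm{MPLE}-f\|^2 .$$

We write $R_N\succeq N^{-\rho}$ if $\liminf N^\rho R_N>0$ almost surely. Such a bound applies to every data-based choice of $\alpha\ge\alpha_0$ and $m$. By Fatou's lemma it also applies to the integrated mean square error. The exponent $\rho$ is *exact* if, in addition, $R_N=O_p(N^{-\rho})$. Our standing assumption is:

**(A)** On some open interval, $f$ is infinitely differentiable and not linear.

A condition of this sort is needed, since the DMPLE with $m=2$ reproduces the symmetric triangular density.

An *arch sum* is a density of the form

$$f(x)=\frac{\gamma}{(2k)!}\sum_i(x-a_i)_+^k(b_i-x)_+^k , \tag{1.3}$$

with finitely or countably many disjoint intervals $(a_i,b_i)\subset(0,1)$ and one constant $\gamma$. Each arch is a multiple of an Epanechnikov or biweight density. A *chain* is an arch sum whose intervals divide $(0,1)$ into equal parts. The chain with a single arch is denoted by $f^\circ$. It minimizes $J$ among densities, a fact familiar from oversmoothing [15], and letting $\alpha\to\infty$ recovers it without using the data. Finally, $\mathcal S$ is the class of densities in $C^\infty[0,1]$ that are positive on $(0,1)$ and have simple zeros at $0$ and $1$.

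TABLE 1.1. *Oracle exponents under* (A), *for* $f\ne f^\circ$. *An entry "$\le\rho$" means that the error is* $\succeq N^{-\rho}$. *The other entries are exact.*

| $k$ | Density | DMPLE | MPLE |
|---|---|---|---|
| 1 | any | $\le 8/9$ | $\le 6/7$ |
| 1 | not an arch sum* | $\le 4/5$ | $\le 4/5$ |
| 1 | finite arch sum, rational endpoints, no two arches touching | $8/9$ | $6/7$ |
| 2 | chain | $18/19$ | $18/19$ |
| 2 | not a chain** | $\le 10/11$ | $\le 10/11$ |
| 2 | not an arch sum* | $\le 8/9$ | $\le 8/9$ |
| 2 | in $\mathcal S$ | $32/39$ | $\le 4/5$ |

\* Exact if also $f\in H_0^k\cap C^{2k}[0,1]$. \*\* Exact if $f$ is also a finite arch sum.

We also show that every arch sum is estimated faster than the regular rate. Thus, under (A), the arch sums are precisely the exceptional densities. The third and last rows show that letting $h\to0$ can cost a power of $N$. All of these are rates for individual densities within this family of estimators, not minimax rates.

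## 2. The discrete estimator and its limit

Put $\varepsilon=2\alpha/N$. Let $P$ and $P_N$ be the true and empirical measures, and let $\nu=P_N-P$. Unless stated otherwise, the constants in $c$, $C$ and $\lesssim$ depend only on $f$, $k$ and $\alpha_0$.

Let $B$ and $B_h$ be the bilinear forms of $J$ and $J_h$, and let $\Pi$ be linear interpolation at the nodes. Put $|u|_h^2=h\sum u_j^2$, which is comparable to $\|u\|^2$ on $V_h$. With $\Delta u_j=\delta^2u_{j-1}$ and $A=(-\Delta)^k$, we have $B_h(u,v)=h\sum u_j(Av)_j$. We use the elementary inequalities

$$\max_j u_j^2\le|u|_h|\delta u|_h,\qquad |\delta u|_h^2\le|u|_h|\delta^2u|_h,\qquad J_h(\Pi u)\le J(u). \tag{2.1}$$

If $x$ lies in an interval $Q$ of length $\ell$, then

$$u(x)^2\lesssim \ell^{-1}\int_Qu^2+\ell^{2k-1}\int_Q(u^{(k)})^2 . \tag{2.2}$$

The same holds, with sums and differences, on a run of $\ell/h$ consecutive nodes.

For an arch sum, put $\ell_i=b_i-a_i$. Integration by parts gives, for $\varphi\in H_0^k$,

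$$B(f,\varphi)=\gamma\sum_i\Big\{\int_{a_i}^{b_i}\varphi-\frac{\ell_i}2[\varphi(a_i)+\varphi(b_i)]+(k-1)\frac{\ell_i^2}{12}[\varphi'(b_i)-\varphi'(a_i)]\Big\}, \tag{2.3}$$

the last term being absent for $k=1$. In particular $J(f)=\gamma$, and $B(f,fu)=\gamma\int fu$ for $u\in H_0^k$.

**LEMMA 2.1.** *Let $g$ be a DMPLE. Call $v\in V_h$ admissible if $g+tv\ge0$ for small $t>0$. For admissible $v$,*

$$D(v):=P_N(v/g)-(1-\varepsilon J_h(g))\int v-\varepsilon B_h(g,v)\le0, \tag{2.4}$$

*with equality if $-v$ is also admissible. Moreover $J_h(g)\le C+2/\varepsilon$, and*

$$\varepsilon B_h(g,\varphi)\ge P_N(\varphi/g)-\int\varphi\ge-\int\varphi\qquad(0\le\varphi\in V_h). \tag{2.5}$$

*The corresponding statements hold for the MPLE.*

PROOF. Differentiating the criterion along $(g+tv)/(1+t\int v)$ gives (2.4), and (2.5) follows. By (2.1) there is a density $v\in V_h$ with $J_h(v)\le C$. For this $v$, (2.4) gives $\varepsilon J_h(g)\le1+\varepsilon(J_h(g)+J_h(v))/2$. ∎

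**LEMMA 2.2.** *Let $h\to0$, and let $g_h\in V_h$ be densities with $J_h(g_h)$ bounded. Then a subsequence converges uniformly to a density $u\in H^k_0$, and $J(u)\le\liminf J_h(g_h)$ along it. For a fixed sample and fixed $\alpha$, the DMPLE converges uniformly to the MPLE. Hence $R_N\le R_N^c$.*

PROOF. The $g_h$ are bounded in $H^1$, so a subsequence converges uniformly. The step functions with values $\delta^kg_h$ are bounded in $L^2(\mathbb R)$ and converge to $u^{(k)}$ as distributions. This proves the first claim.

If $g$ is the MPLE, the densities $\Pi g/\int\Pi g$ converge uniformly to $g$ and have penalty at most $J(g)+o(1)$. So every limit of DMPLEs maximizes (1.1) and equals $g$. (For $k=1$ see also [12, Corollary 3.1].) ∎

## 3. Lower bounds

**THEOREM 3.1.** *Assume* (A).

(a) *If $f$ is not an arch sum, then $R_N\succeq N^{-4k/(4k+1)}$.*

(b) *If $k=1$ and $f\neq f^\circ$, then $R_N\succeq N^{-8/9}$ and $R_N^c\succeq N^{-6/7}$.*

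(c) *If $k=2$ and $f\ne f^\circ$, then $R_N\succeq N^{-18/19}$. If moreover $f$ is not a chain, then $R_N\succeq N^{-10/11}$.*

(d) *If $k=2$ and $f\in\mathcal S$, then $R_N\succeq N^{-32/39}$ and $R_N^c\succeq N^{-4/5}$.*

The proof rests on five lemmas. The first shows that an accurate estimate needs a certain amount of smoothing. The others limit the amount that it can tolerate.

Put $\zeta=(N^{-1}\log N)^{1/2}$. Almost surely, for large $N$ and all intervals $Q$,

$$|\nu(Q)|\lesssim\zeta P(Q)^{1/2}+\zeta^2. \tag{3.1}$$

This follows from the Borel–Cantelli lemma and Bernstein's inequality, applied to the intervals between the quantiles of orders $i/N$.

Let $\eta=\eta_N$ be nonrandom, with $N^{-0.49}\le\eta\le N^{-1/3}$ for large $N$. Call a DMPLE with $\alpha\ge\alpha_0$ *$\eta$-accurate* if $\|g-f\|\le\eta$. The lemmas hold on an event of probability one, simultaneously for all sequences of $\eta$-accurate estimates indexed by an infinite set of sample sizes.

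**LEMMA 3.1.** *Every $g\in V_h$ satisfies $h^2\lesssim\|g-f\|$. For large $N$, every $\eta$-accurate estimate satisfies*

$$\varepsilon J_h(g)\lesssim\varepsilon+\eta, \tag{3.2}$$

$$\max(h,\varepsilon^{1/2k})\ge c/(N\eta^2), \tag{3.3}$$

*where $c$ does not depend on the sequence $\eta$.*

PROOF. By (A) there is a compact interval $I\subset(0,1)$ near which $f$ is smooth, $f>0$ and $f''\ne0$. On a subinterval of $I$ of length $t$, the squared distance from $f$ to the linear functions is at least $ct^5$. Summing over cells proves the first claim. Consequently $h\sum(g_j-f(x_j))^2\lesssim\eta^2$, the sum being over the nodes near $I$.

We next bound $g$ from below on $I$. Lemma 2.1 gives $J_h(g)\lesssim N$. Let $t=N^{-3/5}$ and $|i|h\le t$. For $x_j$ near $I$,

$$g_{j+i}+g_{j-i}-2g_j\le o(1).$$

Indeed, for $k=1$, (2.5) applied to hat functions gives $\Delta g\le1/\varepsilon$, so the left side is at most $CNt^2$. For $k=2$ it is at most $Ct^{3/2}N^{1/2}$ by the Cauchy–Schwarz inequality. Averaging over $i$ gives $g_j\ge f(x_j)-C\eta t^{-1/2}-o(1)$. Hence $g\ge f/2$ on $I$.

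Let $\varphi\in V_h$ be supported in $I$, with $|\varphi|\lesssim1$ and $|\varphi'|\lesssim N^{1/2}$. Then $u=\varphi(1/g-1/f)$ satisfies $\int|u|\lesssim\eta$ and $\int|u'|\lesssim N^{1/2}$. Divide $I$ into pieces of length comparable to $t_1=\eta N^{-1/2}\ge\zeta^2$, and integrate by parts on each. By (3.1),

$$|\nu(u)|\lesssim\zeta t_1^{1/2}\Big(t_1^{-1}\int|u|+\int|u'|\Big)\lesssim\zeta\eta^{1/2}N^{1/4}=o(\eta).$$

Also $|P(u)|\lesssim\eta$. Both $\pm\varphi$ are admissible, so (2.4) yields

$$\Big|\nu(\varphi/f)+\varepsilon J_h(g)\int\varphi-\varepsilon B_h(g,\varphi)\Big|\lesssim\eta. \tag{3.4}$$

Take for $\varphi$ the interpolant of a fixed nonnegative smooth bump. Then $\nu(\varphi/f)=O(\zeta)$ and $B_h(g,\varphi)=O(1)$, which proves (3.2).

For (3.3), let $w=\theta/(N\eta^2)$ with a constant $\theta\in(0,1)$. Then $\theta N^{-1/3}\le w\le N^{-1/50}$. Fix a nonzero $\Psi\in C_c^\infty(0,1)$, and place points $y_l$ at spacing $3w$ throughout the middle half of $I$. Let $\varphi_l\in V_h$ have nodal values $w^{25}\delta^{25}[\Psi((x_j-y_l)/w)]$. Uniformly in $x$,

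$$\varphi_l(x)=\Psi^{(25)}((x-y_l)/w)+O(h/w).$$

So there is $\kappa>0$, depending only on $\Psi$, such that for $h\le\kappa w$ the $\varphi_l$ are bounded and have disjoint supports, with $\int\varphi_l=0$ and $\int\varphi_l^2\asymp w$.

Put $S=\sum_l|\nu(\varphi_l/f)|$. Each $\nu(\varphi_l/f)$ has second moment $\asymp w/N$ and fourth moment $\lesssim(w/N)^2$. Hölder's inequality gives $ES\gtrsim(Nw)^{-1/2}=\theta^{-1/2}\eta$. Changing one observation changes $S$ by at most $C/N$, so the bounded differences inequality gives $\Pr(S<ES/2)\le\exp(-c/w)$. Apply this for each $m\le N^2$ with $h\le\kappa w$, and to the limiting sum at $h=0$. For $m>N^2$, $S$ is within $O(1/N)$ of that limit. Thus, almost surely for large $N$,

$$S\ge c\theta^{-1/2}\eta\qquad\text{for all }h\le\kappa w. \tag{3.5}$$

Choose signs so that $\varphi=\sum\pm\varphi_l$ has $\nu(\varphi/f)=S$. Summation by parts gives

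$$B_h(g,\varphi)=h\sum(g_j-f(x_j))(A\varphi)_j+h\sum f(x_j)(A\varphi)_j=O(\eta w^{-2k})+O(w^{25}).$$

Here $w^{25}\le\eta$. If both $h\le\kappa w$ and $\varepsilon\le w^{2k}$, then (3.4) gives $S\le C\eta$. For small $\theta$ this contradicts (3.5). ∎

**LEMMA 3.2.** *If $f$ is not an arch sum, then $\varepsilon=O(\eta)$.*

PROOF. Suppose that $\eta/\varepsilon\to0$ along a subsequence. By (3.2) we may assume that $J_h(g)\to\gamma<\infty$. By Lemma 2.2, $f$ has a version in $H_0^k$, $g\to f$ uniformly, and $\gamma\ge J(f)>0$.

Let $\Phi\in C_c^\infty(\{f>0\})$ and $\varphi=\Pi\Phi$. Then $\varphi/g$ has uniformly bounded variation, so $P_N(\varphi/g)-\int\varphi=O(\zeta+\eta)$. Divide the equation $D(\varphi)=0$ by $\varepsilon$ and pass to the limit. This gives $(-1)^kf^{(2k)}=\gamma$ on $\{f>0\}$.

On each component of that set, $f$ is therefore a polynomial of degree $2k$. Since $f\ge0$ and $f\in C^{k-1}(\mathbb R)$, it has zeros of order at least $k$ at both ends. So $f$ has the form (1.3), a contradiction. ∎

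**LEMMA 3.3.** *Let $f\ne f^\circ$ be an arch sum. If $k=1$, then $\varepsilon=O(h+\eta^{2/3})$. If $k=2$ and $f$ is not a chain, then $\varepsilon=O(\eta^{4/5})$.*

PROOF. We apply (2.5) to $\varphi=\Pi\Phi_w$, where $\Phi_w(x)=\Phi((x-z)/w)$ and $0\le\Phi\in C_c^\infty(-1,1)$. It gives $\varepsilon B_h(g,\varphi)\ge-Cw$.

For $k=1$, let $z\in(0,1)$ be an end of an arch, and let $\Phi=1$ on $[-\frac12,\frac12]$. Take $w=K(h+\eta^{2/3})$. By (2.3), $B_h(\Pi f,\varphi)=B(f,\varphi)\le Cw-c$. Since $f$ is Lipschitz,

$$|B_h(g-\Pi f,\varphi)|\lesssim(\eta+hw^{1/2})w^{-3/2}\lesssim1/K.$$

For a large constant $K$ we obtain $\varepsilon=O(w)$.

For $k=2$, put $d(z)=\sum_{a_i=z}\ell_i^2-\sum_{b_i=z}\ell_i^2$. If $d$ vanished on $(0,1)$, every interior end of an arch would adjoin another arch of the same length, and $f$ would be a chain. So we can choose $z\in(0,1)$ and $\Phi$ with $\Phi'(0)d(z)>0$. By (2.3) and dominated convergence,

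$$wB(f,\Phi_w)\to-\gamma\Phi'(0)d(z)/12\qquad(w\to0).$$

Take $w=K\eta^{2/5}$, so that $h=o(w)$. Then

$$B_h(\Pi f,\varphi)=\int f''\,\Pi(\Delta\Phi_w)=B(f,\Phi_w)+O(h^2w^{-3}).$$

Since $|f-\Pi f|\lesssim h^2\lesssim\eta$, we also have $|B_h(g-\Pi f,\varphi)|\lesssim\eta w^{-7/2}=K^{-5/2}/w$. For large $K$ it follows that $B_h(g,\varphi)\le-c/w$. Hence $\varepsilon=O(w^2)$. ∎

For a chain, a test function with a single scale does not suffice. Near a junction the likelihood acts at scale $\varepsilon$, and the penalty spreads the resulting error to scale $\varepsilon^{1/2}$.

**LEMMA 3.4.** *If $k=2$ and $f\ne f^\circ$ is a chain, then $\varepsilon=O(\eta^{4/9})$.*

PROOF. Otherwise, along a subsequence, there are $s\le\varepsilon$ with $s\to0$ and $\eta=o(s^{9/4})$. Lemma 3.1 then gives $h=o(s)$ and $J_h(g)=O(1)$. Put $\theta=s/\varepsilon\le1$.

Let $z$ be a junction of two arches, and write $y=x-z$ and $r=|y|+s$. Near $z$ we have $f\asymp y^2$. By (2.3), $f^{(4)}$ equals $\gamma$ there, minus a point mass $\sigma=\gamma\ell_1$ at $z$.

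Let $F=f+\kappa s^2$ and $w=\mu s^{1/2}$, with constants $\kappa,\mu\in(0,1)$ to be chosen. Let $W=f/F^2$ for $|y|\le3w/2$ and $W=0$ elsewhere. Insert the inequality $1/g\ge2/F-g/F^2$ in (2.5) and multiply by $\theta$. For $0\le\varphi\in V_h$ supported in $|y|\le3w/2$, this gives

$$sB_h(g,\varphi)+\theta\int\varphi W(g-f)\ge-\int\varphi\,(\kappa s^2/F)^2-|\nu(u)|,\qquad u=\varphi\Big(\frac2F-\frac g{F^2}\Big). \tag{3.6}$$

*The test function.* Let $hW_j$ be the integral of $W$ against the hat function at $x_j$. Solve $(AU)_j=W_j$, with $U=0$ at the four nodes nearest $z$. The third differences of $U$ are bounded by $\int W\le C_\kappa/s$. Hence $|\delta^iU_j|\le C_\kappa(|y_j|+h)^{3-i}/s$ for $i\le3$, and $|U_j|\le M|y_j|^3/s$ with $M=M(\kappa)$.

Let $\chi$ be smooth and even, with $0\le\chi\le1$, supported in $[-1,1]$ and equal to $1$ on $[-\frac12,\frac12]$. Define $\varphi\in V_h$ by

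$$\varphi_j=\chi(y_j/w)\big[1+Mws^{-2}y_j^2-\theta s^{-1}U_j\big].$$

For $|y_j|\le w$ the bracket lies between $1$ and $1+2Mws^{-2}y_j^2$. Thus $\varphi\ge0$, and

$$\int\varphi\,(\kappa s^2/F)^2\le C\kappa^{1/2}s+o(s),\qquad \int\varphi\le CM\mu^4+o(1).$$

Near $z$ we have $(Af)_j=\gamma-\sigma\beta_j$, where the $\beta_j\ge0$ are values of a cubic B-spline. They vanish for $|y_j|\ge2h$ and satisfy $h\sum\beta_j=1$. So $B_h(\Pi f,\varphi)\le\gamma\int\varphi-\sigma$. Choose first $\kappa$ and then $\mu$ so small that, for large $N$,

$$\int\varphi\,(\kappa s^2/F)^2\le\sigma s/4,\qquad B_h(\Pi f,\varphi)\le-\sigma/2. \tag{3.7}$$

From now on constants may depend on $\kappa$ and $\mu$. We show that the remaining terms of (3.6) are $o(s)$, which contradicts (3.7).

*The error terms.* Put $e=g-\Pi f$, so that $|e|_h\lesssim\eta$. On $|y|\le2w$,

$$W\lesssim r^{-2},\qquad|\varphi-1|\lesssim s^{-3/2}r^2,\qquad|\varphi'|\lesssim s^{-3/2}r.$$

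There, the differences of order $i\le3$ of the bracket are $O(s^{-1/2}w^{-i})$. Also $W\lesssim1/s$ for $|y|\ge w/4$. Leibniz's rule therefore gives $(A\varphi)_j=-\theta s^{-1}W_j+O(s^{-5/2})$, with a remainder that vanishes for $|y_j|>2w$. Since $h\sum W_je_j=\int We$,

$$sB_h(e,\varphi)+\theta\int\varphi We=\theta\int(\varphi-1)We+O(s^{-3/2}w^{1/2}\eta)=O(s^{-5/4}\eta)=o(s).$$

Moreover $\int\varphi W|\Pi f-f|\lesssim h^2/s=o(s)$.

Finally, $|\delta^2e|_h=O(1)$ and (2.1) give $|g-f|\lesssim\eta^{3/4}\le s^{3/2}$ and $|g'-f'|\lesssim\eta^{1/4}\le s^{1/2}$. On the support of $\varphi$ we have $F\asymp r^2$, $|F'|\lesssim r$ and $s\le r\lesssim s^{1/2}$. Hence $|u'|\lesssim(1+s^{-3/2}r^2)s^{1/2}r^{-4}$. By (3.1), the $\nu$-measure of the interval from $z$ to $x$ is $O(\zeta r^{3/2})$. Therefore

$$|\nu(u)|\lesssim\zeta\int r^{3/2}|u'|\lesssim\zeta/s=o(s).\qquad∎$$

**LEMMA 3.5.** *If $k=2$ and $f\in\mathcal S$, then $\varepsilon=O(\eta^2+h^{3/2}\eta)$.*

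PROOF. Let $t$ be the least multiple of $h$ that is at least $K\eta^{2/3}$. For large $K$ we have $\|f\|_{L^2(0,t)}\ge2\eta$. So $g_j\ge ct$ at some node $x_j\le t$.

Let $w=K't$ with $K'\ge1$. Put $\psi(x)=\exp(-x/w)$, $v=\Pi(g\psi)$ and $G_j=g_j\psi_j^{1/2}$. Since $G_{-1}=G_0=0$, we have $|G_j|\le t^{3/2}|\Delta G|_h$ for $x_j\le t$. Thus

$$|\Delta G|_h^2\ge c/t,\qquad |G|_h^2\lesssim w^3+\eta^2\lesssim w^3.$$

The sequences $\psi^{1/2}\Delta g$ and $\psi^{-1/2}\Delta v$ each differ from $\Delta G$ by a sequence of norm $O(|\delta G|_h/w+|G|_h/w^2)$. By (2.1), if $K'$ is large,

$$B_h(g,v)\ge\tfrac12|\Delta G|_h^2-Cw^{-4}|G|_h^2\ge1/w. \tag{3.8}$$

Both $\pm v$ are admissible. On each cell, $q=v/g$ is nonincreasing and lies between $\psi_{j+1}$ and $\psi_j$. Set $q=\psi$ where $g=0$. Then $q$ is nonincreasing on $[0,1]$, and $q\lesssim\psi$. Since $P[0,x]\lesssim x^2$, (3.1) gives $|\nu(q)|\lesssim\zeta w+\zeta^2$. Also $|\int q(f-g)|\lesssim w^{1/2}\eta$ and $\int v\lesssim w^2$. Now $D(v)=0$ and (3.2) give

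$$\varepsilon B_h(g,v)=\nu(q)+\int q(f-g)+\varepsilon J_h(g)\int v\lesssim w^{1/2}\eta+\varepsilon w^2.$$

With (3.8), this yields $\varepsilon\lesssim w^{3/2}\eta$. Since $w=O(h+\eta^{2/3})$, the lemma follows. ∎

**PROOF OF THEOREM 3.1.** Since $h\lesssim\eta^{1/2}$, Lemmas 3.2–3.5 give $\varepsilon=O(\eta^\beta)$ with

$$\beta=1;\qquad \beta=\tfrac12\ (k=1)\ \text{ or }\ \tfrac45\ (k=2);\qquad\beta=\tfrac49;\qquad\beta=\tfrac74,$$

respectively. In each case put $\rho=4k/(4k+\beta)$, which lies in $[\frac45,\frac{18}{19}]$.

Suppose that some sequence of estimates has $\|g-f\|=o(N^{-\rho/2})$. Apply (3.3) with $\eta=N^{-\rho/2}/i$ for $i=1,2,\dots$. This shows that $N^{1-\rho}\max(h,\varepsilon^{1/2k})\to\infty$. As $h\lesssim N^{-\rho/4}\le N^{\rho-1}$, we obtain $\varepsilon N^{2k(1-\rho)}\to\infty$. But with $\eta=N^{-\rho/2}$ the relevant lemma gives $\varepsilon=O(\eta^\beta)=O(N^{-2k(1-\rho)})$. This contradiction proves the bounds on $R_N$.

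For $R_N^c$, Lemma 2.2 lets us replace each MPLE by an arbitrarily close DMPLE with $h\le1/N$. Then Lemma 3.3 gives $\beta=\frac23$ for $k=1$, and Lemma 3.5 gives $\beta=2$. The same argument applies. ∎

## 4. Rates attained by fine meshes

By Lemma 2.2, any rate attained by the MPLE is attained by the DMPLE on a sufficiently fine mesh, which may depend on the sample. Put $\omega^2=1/(N\varepsilon^{1/2k})$.

**THEOREM 4.1.** *Let $g$ be the MPLE with nonrandom $\alpha\ge\alpha_0$ and $\varepsilon\to0$. Then $\|g-f\|^2=O_p(\omega^2+\varepsilon^2b(\varepsilon))$, where*

(a) $b=1$ *if* $f\in H_0^k\cap C^{2k}[0,1]$;

(b) $b(\varepsilon)\to0$ *if $f$ is an arch sum;*

(c) $b=\varepsilon^{1/k}$ *if $f$ is a finite arch sum;*

(d) $b=\varepsilon^{5/2}$ *if $k=2$ and $f$ is a chain.*

*In these four cases $R_N^c$, and hence $R_N$, is respectively*

$$O_p(N^{-4k/(4k+1)}),\qquad o_p(N^{-4k/(4k+1)}),\qquad O_p(N^{-(4k+2)/(4k+3)}),\qquad O_p(N^{-18/19}).$$

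In each case $f^{(k)}$ is bounded. The functional $\Lambda(u)=B(f,fu)-J(f)\int fu$ satisfies $|\Lambda(u)|\le L\|u\|$ for some $L<\infty$. By (2.3), we may take $L=0$ for arch sums.

On $H_0^k$ define

$$[u]^2=\|u\|^2+\varepsilon\int(f+\varepsilon)(u^{(k)})^2,\qquad K(x)=\sup_{[u]=1}u(x)^2,\qquad Z(q)=\sup_{[u]=1}|\nu(qu)|.$$

Apply (2.2) first with $\ell=\varepsilon^{1/k}$. Then apply it with $\ell=\min\{cf(x),(\varepsilon f(x))^{1/2k}\}$, using that $f$ is Lipschitz. This gives

$$K\lesssim\varepsilon^{-1/k},\qquad fK\lesssim\varepsilon^{-1/2k}. \tag{4.1}$$

For nonrandom $q$, $Z(q)$ is the norm of a centered sample mean in a Hilbert space. Therefore

$$EZ(q)^2\le N^{-1}\int q^2Kf. \tag{4.2}$$

In particular, $Z(q)=O_p(\omega)$ when $|q|\le1$.

**LEMMA 4.1.** *Put $d=g-f$. With probability tending to one,*

$$[d]\lesssim Z(1)+\varepsilon L+\varepsilon J(d)^{1/2}.$$

PROOF. Let $a$ be the positive root of $2a^2\|f\|^2-a\int fg-\|g\|^2=0$. Then $a\asymp\|g\|$, and

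$$1\le\|g\|^2\le\sup g\lesssim J(g)^{1/2}\lesssim\varepsilon^{-1/2}.$$

So $\varepsilon'=a^2\varepsilon$ satisfies $\varepsilon\lesssim\varepsilon'\lesssim\varepsilon^{1/2}$.

Put $u=g/a$, $e=u-f$ and

$$v=-(3f+e)e=2f^2-uf-u^2.$$

Then $v$ is admissible, and $\int v=0$ by the choice of $a$. The latter says that $-3P(e)=\|e\|^2$. At the sample points, $v/u=-3e+2e^2/u\ge-3e$. Hence (2.4) gives

$$\|e\|^2+\varepsilon'B(f+e,\,3fe+e^2)\le3\nu(e). \tag{4.3}$$

For $k=1,2$ we have $B(e,e^2)=2\int e\,(e^{(k)})^2$. The difference $B(e,fe)-\int f(e^{(k)})^2$ equals $\int f'ee'$ for $k=1$ and $\int f''(ee''-e'^2)$ for $k=2$. This difference, $B(f,e^2)$ and $\|e\|^2$ are all $O(\|e\|J(e)^{1/2})$. Further, $3B(f,fe)=3\Lambda(e)-J(f)\|e\|^2$, and $3f+2e=f+2u\ge f$. So (4.3) implies

$$\|e\|^2+\varepsilon'\int f(e^{(k)})^2\le3Z(1)[e]+C\varepsilon'\big(L+J(e)^{1/2}\big)\|e\|.$$

Adding $\varepsilon^2J(e)\le\varepsilon J(e)^{1/2}[e]$, we obtain

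$$[e]\lesssim Z(1)+\varepsilon'L+\varepsilon'J(e)^{1/2}. \tag{4.4}$$

By Lemma 2.1, $J(e)\lesssim1/\varepsilon'$. So the right side of (4.4) tends to zero in probability, and $1/a=1+\int e\to1$ in probability. Finally, $d=a(e-f\int e)$. Thus $[d]\lesssim[e]$ and $J(e)^{1/2}\lesssim J(d)^{1/2}+\|e\|$. Substitution in (4.4) proves the lemma. ∎

**PROOF OF THEOREM 4.1.** Taking $v=f-g$ in (2.4) gives

$$\varepsilon J(d)+\varepsilon B(f,d)\le P_N(1-f/g).$$

Let $T=\{f\le\varepsilon\}$. Bound $1-f/g$ by $1$ on $T$ and by $d/f$ off $T$. Since $\int_{T^c}d=-\int_Td\le P(T)$,

$$\varepsilon^2J(d)+\varepsilon^2B(f,d)\le\varepsilon(P_N+P)(T)+Z(q)[d],\qquad q=\varepsilon1_{T^c}/f\le1. \tag{4.5}$$

Let $f_w$ be a mollification of $f$ at scale $w=\varepsilon^{1/k}$, and let $\Omega$ be the $L^2(\mathbb R)$ modulus of continuity of $f^{(k)}$. Then $J(f-f_w)\lesssim\Omega(w)^2$ and $\|f_w^{(2k)}\|\lesssim\Omega(w)/\varepsilon$. Hence

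$$\varepsilon^2|B(f,d)|\le\varepsilon^2J(f-f_w)^{1/2}J(d)^{1/2}+\varepsilon^2\|f_w^{(2k)}\|\,\|d\|\lesssim\varepsilon\,\Omega(w)[d].$$

Combine this with (4.5) and Lemma 4.1, and apply Markov's inequality to $P_N(T)$. The result is

$$[d]^2=O_p\Big(\omega^2+\varepsilon^2\big\{L^2+\operatorname{meas}(0<f\le\varepsilon)+\Omega(\varepsilon^{1/k})^2\big\}\Big).$$

The last two terms in braces tend to zero, and they are $O(\varepsilon^{1/k})$ for a finite arch sum. This proves (a)–(c).

For (d), let $z_i$ be the junctions. By (2.3), $B(f,u)=\gamma\int u-\sigma\sum u(z_i)$ on $H_0^2$. With $w=\varepsilon^{1/2}$ and $\chi$ as in Lemma 3.4, put

$$H(x)=\tau\sum_i\chi((x-z_i)/w),\qquad F=f+H.$$

Choose $\tau$ so that the integral of $H/F$ around each junction equals $\varepsilon\sigma$. That integral is continuous in $\tau$ and is $\asymp\tau^{1/2}$ for $\tau\le w^2$. Hence $\tau\asymp\varepsilon^2$, and

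$$\int H\lesssim\varepsilon^{5/2},\qquad J(H)\lesssim\varepsilon^{5/2},\qquad[H]\lesssim\varepsilon^{9/4}.$$

Put $u=g-F$. Take $v=-u$ in (2.4) and use $F/g-1\ge-u/F$. After rearrangement,

$$\varepsilon J(u)\le\nu(u/F)+\Big\{\varepsilon\sigma\sum u(z_i)-\int\frac HF\,u\Big\}-\varepsilon B(H,u)-\varepsilon(J(g)-\gamma)\int H.$$

Near $z_i$, the function $H/F$ is even in $y=x-z_i$ and is at most $C\tau/y^2$. Also

$$|u(z_i+y)+u(z_i-y)-2u(z_i)|\lesssim|y|^{3/2}J(u)^{1/2}.$$

So the term in braces is $O(\varepsilon^{9/4}J(u)^{1/2})$, and so is $\varepsilon B(H,u)$. For the last term, $J(g)-\gamma\ge2B(f,d)\ge-CJ(d)^{1/2}$. Since $d=u+H$, we conclude that

$$\varepsilon^2J(d)\lesssim\varepsilon^{9/2}+\varepsilon Z(1/F)\big([d]+\varepsilon^{9/4}\big). \tag{4.6}$$

The boundary conditions give $K(x)\lesssim x^3/\varepsilon^2$, and similarly near $1$. Use this bound within $w$ of the endpoints and $K\lesssim\varepsilon^{-1/2}$ elsewhere. Then $\int Kf/F^2\lesssim\varepsilon^{-3/2}$, so $\varepsilon Z(1/F)=O_p(\omega)$ by (4.2). Now (4.6) and Lemma 4.1 prove (d).

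The stated rates follow on taking $\varepsilon=N^{-2k/(4k+1)}$ in (a), a sufficiently slowly growing multiple of this in (b), $\varepsilon=N^{-2k/(4k+3)}$ in (c), and $\varepsilon=N^{-4/19}$ in (d). ∎

## 5. Rates attained by coarse meshes

When an edge of the support is a node, a mesh can reduce or remove the distortion that the penalty causes there. In the interior the penalty still averages over many cells.

**THEOREM 5.1.** (a) *Let $k=1$, and let $f$ be a finite arch sum whose intervals have rational endpoints and disjoint closures. Take $m\asymp N^{2/9}$ so that the endpoints are nodes. Take $\varepsilon=\kappa h$, with $\kappa>0$ sufficiently small. Then the DMPLE satisfies $\|g-f\|^2=O_p(N^{-8/9})$.*

(b) *Let $k=2$ and $f\in\mathcal S$. Take $m\asymp N^{8/39}$ and $\varepsilon=h^{7/2}$. Then the DMPLE satisfies $\|g-f\|^2=O_p(N^{-32/39})$.*

PROOF. In both cases $\omega\asymp h^2$, and the claim is that $\|g-f\|=O_p(h^2)$. Let $V^\circ$ consist of the elements of $V_h$ that vanish at every node where $f=0$. Let $g^\circ$ maximize (1.2) over the densities in $V^\circ$. In case (b), $g^\circ=g$. We bound the error of $g^\circ$ in two steps, and then identify it with $g$ in case (a).

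Put $p=\Pi f/\int\Pi f$. Quotients by $p$ are taken on $\{f>0\}$. Since $f$ vanishes linearly at the edges of that set,

$$|f-p|\lesssim\min(h^2,hp).$$

For large $N$, adjacent positive nodal values of $p$ have ratio in $[\frac13,3]$. Each cell $Q$ of the support has $P(Q)\asymp h\max_Qp\gtrsim h^2$, and $\zeta=o(h)$.

For $u\in V^\circ$, the quotient $u/p$ is monotone on $Q$, and $\sup_Q|u/p|\asymp\max_Q|u|/\max_Qp$. So (3.1) and integration by parts give, uniformly in $Q$ and in $u,v\in V^\circ$,

$$P_N\Big(1_Q\frac{uv}{p^2}\Big)=\int_Q\frac{uv}p+o(1)\,P(Q)\sup_Q\Big|\frac up\Big|\sup_Q\Big|\frac vp\Big|. \tag{5.1}$$

Let $v\in V^\circ$ with $\int v=0$. In case (a), $Ap$ is constant over the nodes where $f>0$. In case (b), $(Ap)_j=O(1)$ for $2\le j\le m-2$, and $(Ap)_j=O(h^{-3})$ for $j=1,m-1$. Thus

$$B_h(p,v)=0\ \text{ in (a)},\qquad|B_h(p,v)|\lesssim\|v\|+h^{-2}(|v_1|+|v_{m-1}|)\ \text{ in (b)}. \tag{5.2}$$

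*Step 1: a preliminary bound.* For $e\in V^\circ$ with $\int e=0$, put $\|e\|_*^2=\int e^2/p+\varepsilon J_h(e)$. Then $\sup|e/p|\lesssim\|e\|_*/h$.

Consider the sphere $\|e\|_*=Mh^{3/2}$, with $M$ fixed. Use (5.1) and the inequality $\log(1+t)\le t-t^2/3$ for small $|t|$. On this sphere, the criterion (1.2) divided by $N$ increases from $p$ to $p+e$ by at most

$$\nu(e/p)+\int e(f-p)/p-\varepsilon B_h(p,e)-\tfrac14\|e\|_*^2.$$

Expansion in an orthonormal basis for $\int e^2/p$ bounds the first term by $O_p((m/N)^{1/2})\|e\|_*$, uniformly in $e$. Here $m/N\lesssim h^3$. The second term is $O(h^{3/2})\|e\|_*$ by the Cauchy–Schwarz inequality, and so is the third by (5.2). For large $M$ the increment is therefore negative on the whole sphere, with probability near one. From now on let $e=g^\circ-p$. Concavity gives

$$\|e\|_*=O_p(h^{3/2}),\qquad\sup|g^\circ/p-1|=o_p(1). \tag{5.3}$$

In particular, with probability tending to one, the functional $D$ of (2.4), formed at $g^\circ$, vanishes on $V^\circ$.

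*Step 2: the $L^2$ bound.* Let $a=\int\Pi(pe)$ and $v=\Pi(pe)-ap$. Then $\int v=0$ and $|a|\lesssim\|e\|$. The equation $D(v)=0$ reads

$$P_N\Big(\frac{ve}{pg^\circ}\Big)+\varepsilon B_h(e,v)=\nu\Big(\frac{\Pi(pe)}p\Big)+\int\frac vp(f-p)-\varepsilon B_h(p,v). \tag{5.4}$$

By (5.1), (5.3) and $\int e=0$, the first term equals $\int e\,\Pi(pe)/p+o_p(1)\|e\|^2$. We claim that this integral is at least $c\|e\|^2$.

Consider a cell with $p_j,p_{j+1}>0$, and use the local coordinate $t\in[0,1]$. Then

$$\Pi(pe)/p=(1-\tau)e_j+\tau e_{j+1},\qquad\tau=\frac{Rt}{1-t+Rt},\qquad R=\frac{p_{j+1}}{p_j}\in[\tfrac13,3].$$

Here $\tau'\ge\frac13$ and $|\tau-t|\le(\sqrt3-1)/(\sqrt3+1)<0.3$. Put $\bar e=(e_j+e_{j+1})/2$ and $\tilde e=e_{j+1}-e_j$. The cell contributes

$$h\Big\{\bar e^2+\bar e\tilde e\int_0^1(\tau-t)\,dt+\tilde e^2\int_0^1\tau\cdot(t-\tfrac12)\,dt\Big\}\ge h\{\bar e^2-0.3|\bar e\tilde e|+\tilde e^2/36\}.$$

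This form is positive definite. A cell with only one positive nodal value $p_j$ contributes $he_j^2/2$. The claim follows.

Leibniz's rule, with the bounds $|\delta p_j|\lesssim1$ and $|\delta^2p_j|\lesssim1/h$, gives

$$B_h(e,v)\ge h\sum p_j(\delta^ke_j)^2-Ch^{1-k}\|e\|J_h(e)^{1/2}.$$

By (5.3), $\varepsilon h^{1-k}J_h(e)^{1/2}=O_p(h^2)$. The last two terms of (5.4) are $O(h^2)\|e\|$. For the last one, use (5.2) and $|v_1|+|v_{m-1}|\lesssim h^{1/2}\|e\|$.

Define $[u]_h^2=\|u\|^2+\varepsilon h\sum p_j(\delta^ku_j)^2$ on $V^\circ$. Given a node with $p_j>0$, take a run of $\lceil(\varepsilon p_j)^{1/2k}/h\rceil$ nodes from $x_j$ toward the middle of its component of $\{f>0\}$. On this run $p\gtrsim p_j$, so the discrete form of (2.2) gives

$$u_j^2\lesssim(\varepsilon p_j)^{-1/2k}[u]_h^2.$$

At each point, $\Pi(pu)/p$ is a convex combination of the adjacent such values $u_j$. As in (4.2), it follows that $|\nu(\Pi(pu)/p)|\le O_p(\omega)[u]_h$, uniformly in $u$.

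Substituting these bounds in (5.4) gives $[e]_h^2\le O_p(h^2)[e]_h$. Hence $\|g^\circ-f\|=O_p(h^2)$.

*Step 3: $g^\circ=g$ in case* (a). By concavity, it suffices to show that $D(\varphi_j)\le0$ for the hat function $\varphi_j$ at each interior node where $f=0$. By (5.3), $\varepsilon J_h(g^\circ)=o_p(1)$. If $x_j$ is not an end of an arch, then $D(\varphi_j)=-(1-\varepsilon J_h(g^\circ))h<0$.

Now let $x_j$ be one of the finitely many ends. Exactly one adjacent cell carries mass. So $Y=\varphi_j(X)/f(X)$ has $EY=h/2$ and $EY^{3/2}\lesssim h^{1/2}$. By the von Bahr–Esseen inequality,

$$E|P_NY-h/2|^{3/2}\lesssim N^{-1/2}EY^{3/2}=o(h^{3/2}).$$

Hence $P_N(\varphi_j/g^\circ)=h/2+o_p(h)$. With probability tending to one,

$$-\varepsilon B_h(g^\circ,\varphi_j)=\varepsilon(g^\circ_{j-1}+g^\circ_{j+1})/h\le C\kappa h,$$

where $C$ does not depend on $\kappa$. Therefore $D(\varphi_j)\le h(C\kappa-\frac12+o_p(1))$. If $C\kappa<\frac12$, then $g=g^\circ$ with probability tending to one. ∎

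Theorems 3.1, 4.1 and 5.1 establish every entry of Table 1.1.

## 6. Fixed penalty weights and the Monte Carlo rate

In Table 5.1 of [12], the weight $\alpha$ is held fixed as $N$ grows. Lemma 3.1 limits what that choice can achieve.

**COROLLARY 6.1.** *Assume* (A). *Let $k=2$, let $\alpha$ be fixed, and let $m\asymp N^q$ with $q>0$. Then the DMPLE satisfies $\|g-f\|^2\succeq N^{-\rho}$, where*

$$\rho=\min\{4q,\ \max(1-q,\tfrac34)\}.$$

*The MPLE satisfies $\|g-f\|^2\succeq N^{-3/4}$, and this exponent is exact if $f\in H_0^2\cap C^4[0,1]$.*

PROOF. For $q\le\frac15$, use $\|g-f\|\gtrsim h^2$. For $q>\frac15$ we have $\max(h,\varepsilon^{1/4})=O(N^{\rho-1})$. By (3.3), the estimate is not $\eta$-accurate for $\eta=\theta N^{-\rho/2}$ when $\theta$ is small and $N$ is large. The argument is uniform over $m\ge N^{1/4}$, so it extends to the MPLE by Lemma 2.2. The upper bound is Theorem 4.1(a). ∎

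Thus, with a fixed weight and $m\gtrsim N^{1/4}$, the fitted exponent $0.773$ of [12] cannot persist as $N\to\infty$. With a fixed weight and $m\asymp N^q$, the kernel exponent $\frac45$ is possible only if $q=\frac15$.

REMARK. We have not found the exact exponent of every density. For $k=1$ and a finite arch sum with touching arches or irrational endpoints, the results above place $R_N$ only between the orders $N^{-8/9}$ and $N^{-6/7}$. For infinite arch sums, the only upper bound proved is Theorem 4.1(b).
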